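# Local optimization is as hard as global optimization for the concave piecewise linear network flow problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for the concave piecewise linear network flow problem (CPLNFP) usually aim at a local optimum, because a global one is hard to find. This paper shows that, in the worst case, the two tasks are polynomially equivalent. Every instance can be transformed in polynomial time into an instance with exactly one local optimum, from which a global optimum of the original is recovered. The new network is planar with maximum degree three, its supplies are 0 or ±1, its capacities are 2, and each cost has at most one breakpoint. Thus, with slopes written in binary, finding a local optimum is $\mathrm{FP}^{\mathrm{NP}}$-complete even when that optimum is promised to be unique. Unless P = NP, a minor-closed class of networks has a polynomial local optimality test valid at all vertices, degenerate ones included, exactly when it excludes a planar graph. The method also shows that a quadratic program over a polytope remains $\mathrm{FP}^{\mathrm{NP}}$-complete under the promise of a unique local minimizer. This answers a question raised by Pardalos and Vavasis in 1992.

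**Keywords:** concave piecewise linear; network flow problem; local optimum; degeneracy; quadratic programming; computational complexity

**Mathematics Subject Classification:** 90B10, 90C20, 90C26, 90C60

## 1. Introduction

Economies of scale make the cost of shipping or producing a good concave in the quantity, and tariffs with volume discounts make it piecewise linear. Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs. Node $i$ has supply $b_i$, and $\delta^+(i)$ and $\delta^-(i)$ are the arcs leaving and entering it. The concave piecewise linear network flow problem (CPLNFP) is

$$
\begin{aligned}
\min\ & f(x)=\sum_{a\in A}f_a(x_a)\\
\text{s.t. }& \sum_{a\in\delta^+(i)}x_a-\sum_{a\in\delta^-(i)}x_a=b_i,\quad i\in N,\\
&0\le x_a\le u_a,\quad a\in A.
\end{aligned}\tag{1.1}
$$

Each $f_a$ is continuous, concave and piecewise linear, with $f_a(0)=0$. It is given by its slopes and breakpoints. All data are rational and written in binary, and the feasible domain $\Omega$ is nonempty. A *local optimum* is a point that minimizes $f$ on some neighbourhood of itself in $\Omega$.

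Since (1.1) is NP-hard, much work has gone into local methods. Examples are the local search methods studied by Guisewite and Pardalos [1], dynamic slope scaling [2] and dynamic cost updating [3]. Nie, Wang and Huang [4] showed that local optimality can be tested in $O(n(m-n))$ operations at a *nondegenerate* vertex of $\Omega$, that is, a vertex at which the arcs strictly between their bounds form a spanning tree. They left degenerate vertices open. Their test was meant as a step towards obtaining a local optimum. This leads to the question studied here: is a local optimum really easier to obtain than a global one?

Two lines of work are closest to this question. The first concerns negative cycles. Arkin and Papadimitriou [5] proved that detecting a negative cycle in a mixed graph is NP-complete, and Király [6] gave fixed-parameter algorithms for a generalization. By Property 1 below, testing a degenerate vertex is a problem of this type, so its hardness on unrestricted networks is essentially contained in [5]. However, the hardness of testing a given point does not prevent an algorithm from finding some other local optimum.

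The second concerns quadratic programs, for which testing local optimality is also hard [7]. Pardalos and Vavasis [8] asked how hard it is to find a local minimizer over a polytope, and whether the task becomes easier when there is only one. Ahmadi and Zhang [9] proved that the first task is NP-hard. For the second, they proved NP-hardness when the algorithm must also *decide* whether the local minimizer is unique [9, Theorem 2.9]. Their reduction does not guarantee uniqueness, so it leaves open the case in which uniqueness is known in advance.

This paper proves the following.

- Finding a local optimum of the CPLNFP is polynomially equivalent to finding a global one. Both are $\mathrm{FP}^{\mathrm{NP}}$-complete, even for planar instances with a unique local optimum (Theorems 1 and 2).
- Testing a degenerate vertex is coNP-complete on planar networks (Theorem 3). On any minor-closed class that excludes a planar graph, every feasible point can be tested in polynomial time (Theorem 4).
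- Quadratic programming over a polytope is $\mathrm{FP}^{\mathrm{NP}}$-complete under the promise of a unique local minimizer (Theorem 5).

The idea is to send one unit of flow through two parallel copies of a network whose paths encode the solutions of a hard problem. An idle copy has all its nonlinear arcs at breakpoints, and so offers every solution at its true cost. A suboptimal solution in one copy can therefore be abandoned for a better one in the other.

Three ingredients come from earlier work. Negative edges that can be traversed both ways appear in [5]. Scaling is used to exclude local minimizers in [9]. Alternating between two copies of a circuit is a familiar device in completeness proofs for the class PLS of polynomial local search problems [10, 11].

Section 2 collects the tools, Section 3 gives the construction, and Sections 4 and 5 derive the complexity results.

## 2. Preliminaries

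### 2.1. Basic concepts

**Definition 1.** *Let $0\le x\le u$. At $x$, an arc $a$ can be traversed forward if $x_a<u_a$, at cost $f_a'(x_a+)$. It can be traversed backward if $x_a>0$, at cost $-f_a'(x_a-)$. A residual path or residual cycle is a path or cycle made of such traversals that repeats no node and no arc. Its cost $c(P)$ is the sum of the traversal costs, and $\chi(P)\in\{0,\pm1\}^A$ is its signed incidence vector.*

In particular, going along an arc and straight back is not a cycle.

Call $d\in\mathbb R^A$ *allowed* at $x$ if $d_a\ge0$ whenever $x_a=0$ and $d_a\le0$ whenever $x_a=u_a$. For such $d$ and small $\varepsilon>0$, we have $f(x+\varepsilon d)=f(x)+\varepsilon f'(x;d)$, where

$$
f'(x;d)=\sum_{d_a>0}f_a'(x_a+)\,d_a+\sum_{d_a<0}f_a'(x_a-)\,d_a .
$$

This function is linear on the allowed vectors of each closed orthant.

Suppose that $d$ is allowed and has net outflow $\lambda\ge0$ at a node $\sigma$, $-\lambda$ at a node $\tau$, and zero elsewhere. Reverse the arcs with $d_a<0$ and apply flow decomposition [12, Section 3.5]. This gives

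$$
d=\sum_P\alpha_P\chi(P)+\sum_C\beta_C\chi(C),\qquad
f'(x;d)=\sum_P\alpha_Pc(P)+\sum_C\beta_Cc(C).\tag{2.1}
$$

Here the $P$ are residual $\sigma$–$\tau$ paths, the $C$ are residual cycles, the weights are positive, and $\sum_P\alpha_P=\lambda$. Every nonzero entry of every summand has the sign of the corresponding entry of $d$. The case $\lambda=0$ gives the following.

**Property 1.** *A point $x\in\Omega$ is a local optimum if and only if no residual cycle at $x$ has negative cost.*

### 2.2. Two hard problems

The class $\mathrm{FP}^{\mathrm{NP}}$ consists of the functions computable in polynomial time with an NP oracle. A search problem is *$\mathrm{FP}^{\mathrm{NP}}$-hard* if every such function can be computed in polynomial time with one call to a solver for the problem, whichever solution the solver returns. It is *complete* if, in addition, a solution can be computed in $\mathrm{FP}^{\mathrm{NP}}$. Krentel [13] proved that computing the lexicographically largest satisfying assignment of a Boolean formula, or reporting that there is none, is complete.

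Throughout, $q$ is a multilinear quadratic polynomial on $\{0,1\}^k$ with integer coefficients. We write $\|q\|$ for the sum of their absolute values. The next two lemmas are standard; see [14] for the crossover and [15] for the hardness of the planar quadratic problem. We prove them in the form needed later.

**Lemma 1.** *Finding a minimizer of $q$ is $\mathrm{FP}^{\mathrm{NP}}$-hard. Deciding whether $\min q$ is below a given integer is NP-complete even when $\|q\|$ is polynomially bounded in $k$.*

*Proof.* Write a formula in $z_1,\dots,z_\ell$ as a circuit of AND and NOT gates, with a variable for each gate. Give a gate $z''=z\wedge z'$ the penalty $zz'-2z''(z+z')+3z''$, and a gate $z'=\neg z$ the penalty $(z+z'-1)^2$. A penalty is zero if its gate is correct and at least one otherwise. Put

$$
q=2^{\ell+1}\cdot(\text{sum of penalties})-2^\ell z_{\rm out}-\sum_{i=1}^\ell2^{\ell-i}z_i ,
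$$

where squares are reduced by $z^2=z$. Then $q\le0$ if all gates are correct, and $q\ge1$ otherwise. So a minimizer has correct gates and maximizes $(z_{\rm out},z_1,\dots,z_\ell)$ lexicographically.

For the second statement, take $q=-\sum_{ij\in E}(z_i-z_j)^2$, which encodes the NP-complete unweighted maximum cut problem [16]. □

**Lemma 2.** *From $q$ one can compute in polynomial time an integer $\kappa$ and a planar graph $\Gamma$, with integer node costs $\omega$ and $k$ designated nodes, with the following properties. The minimum cost of an independent set is $\min q+\kappa$. The indicator of any cheapest independent set, restricted to the designated nodes, minimizes $q$. The costs are polynomially bounded in $k$ and $\|q\|$.*

*Proof.* Draw the graph that joins $z_i$ and $z_j$ when $z_iz_j$ occurs in $q$. Use polynomially many crossings, with two edges through each.

At each crossing, put new variables $a,b,a',b'$ on the four half-edges in cyclic order. Erase the crossing between them and put a variable $c$ at its centre. Draw the triangles $abc$, $ba'c$ and $a'b'c$, and put variables $e_1,e_2,e_3$ inside them, each joined to the corners of its triangle. Add the penalty

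$$
(a+b+c-2e_1)^2+(b+a'+c-2e_2)^2+(a'+b'+c-2e_3)^2 .
$$

For given $a,b$, it vanishes for exactly one choice of the other variables, and this choice has $a'=a$ and $b'=b$.

Each original edge is now cut into pieces. On every piece but the last, add as a penalty the squared difference of its end variables. Replace the original product by the product of the end variables of the last piece. Multiply all penalties by $2\|q\|+1$, and call the resulting polynomial $q'$.

The graph of $q'$ is planar. Every $z$ has exactly one extension with zero penalty, and its value is $q(z)$. Every assignment with a positive penalty has value greater than $\|q\|$. Hence $\min q'=\min q$, and minimizers of $q'$ restrict to minimizers of $q$.

Now give each variable of $q'$ its linear coefficient as a cost, and treat each term $\gamma zz'$ as follows.

- If $\gamma>0$, subdivide the edge $zz'$ by two nodes of cost $-\gamma$.
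- If $\gamma<0$, subdivide it by one node of cost $\gamma$, and add $\gamma$ to the costs of $z$ and $z'$.

The variables of $q'$ are pairwise nonadjacent in the resulting graph $\Gamma$. Once their membership in an independent set is fixed, the cheapest contribution of either gadget is $\gamma zz'-|\gamma|$. So the cheapest completion costs $q'$ plus a known constant. □

## 3. Instances with a unique local optimum

Call a CPLNFP instance *elementary* if

- its network is planar and has maximum degree at most three;
- all supplies lie in $\{0,\pm1\}$ and all capacities equal 2;
- each arc cost is $\gamma x_a$ or $\gamma\min\{x_a,1\}$, for a nonnegative integer $\gamma$ that depends on the arc.

**Theorem 1.** *From $q$ one can construct in polynomial time an elementary instance with the following properties.*

*(a) It has exactly one local optimum $x^*$.*

*(b) The flows of $x^*$ on $k$ designated arcs form a minimizer of $q$.*

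*(c) From every feasible point, $x^*$ can be reached along at most three feasible segments, on each of which $f$ is linear and strictly decreasing.*

*One can also construct in polynomial time an elementary instance whose slopes are polynomially bounded in $k$ and $\|q\|$, whose local optima are all global, and whose optimal value is $2\min q$ plus a known constant.*

We first show how to remove the nonglobal local optima from networks of a special form. We then encode $q$ in a planar network of that form.

### 3.1. Removing nonglobal local optima

**Definition 2.** *A block is a CPLNFP instance $H$ with capacities 2 and integer slopes, together with two terminals $s,t$ and a feasible base flow $x^0$ with entries in $\{0,1\}$, such that*

*(i) an arc has no breakpoint other than its base flow;*

*(ii) every residual cycle at $x^0$ has positive cost;*

*(iii) there is a residual $s$–$t$ path at $x^0$.*

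*The minimum cost of such a path is denoted by $v(H)$.*

The *double* $D(H)$ is built from two disjoint copies $H_1,H_2$ of $H$, with all costs multiplied by 2. Add a node $\sigma$ of supply $1$ and a node $\tau$ of supply $-1$. Add arcs from $\sigma$ to both copies of $s$, and from both copies of $t$ to $\tau$. These four arcs have capacity 2 and linear cost. The arc from $\sigma$ into $H_2$ has slope 1, and the other three have slope 0.

Extend $x^0$ to both copies, and by zero to the new arcs. All residual paths and cycles in this subsection are taken at $x^0$.

**Lemma 3.** *Every local optimum of $D(H)$ is global, and the optimal value is $f(x^0)+2v(H)$. Suppose also that $H$ has a unique cheapest residual $s$–$t$ path, and let $P^*$ be the corresponding $\sigma$–$\tau$ path through $H_1$. Then $x^0+\chi(P^*)$ is the only local optimum, and it has property (c) of Theorem 1.*

*Proof.* No traversal enters $\sigma$ or leaves $\tau$. Hence every residual cycle lies within one copy and has positive cost. Every residual $\sigma$–$\tau$ path passes through exactly one copy. Paths through $H_1$ have even cost, with minimum $2v(H)$. Paths through $H_2$ have odd cost, with minimum $2v(H)+1$. For every such path $P$, the flow $x^0+\chi(P)$ is feasible.

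Let $x=x^0+d$ be feasible, and put $h(d)=f'(x^0;d)$. By (i), $f(x)=f(x^0)+h(d)$. Decompose $d$ by (2.1), with $\lambda=1$. It follows that $h(d)\ge2v(H)$. Equality holds exactly when the decomposition consists of cheapest paths through $H_1$. This identifies the global optima.

Suppose that $h(d)>2v(H)$, and let $P$ be a cheapest path in the decomposition. Then $c(P)\le h(d)$.

**Case 1:** $c(P)<h(d)$. The vectors $d$ and $\chi(P)$ lie in a common closed orthant. So $f$ is linear and strictly decreasing on the segment from $x$ to $x^0+\chi(P)$.

**Case 2:** $c(P)=h(d)$. The decomposition has no cycles, and all its paths have the same cost. By parity they pass through the same copy. Let $P'$ be a cheapest path through the other copy.

- If $d$ uses $H_2$, then $c(P')=2v(H)<h(d)$.
- If $d$ uses $H_1$, then $h(d)$ is even, so $c(P')=2v(H)+1<h(d)$.

The supports of $d$ and $\chi(P')$ are disjoint, so these vectors lie in a common closed orthant. Thus $f$ is linear and strictly decreasing on the segment from $x$ to $x^0+\chi(P')$.

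In both cases $x$ is not a local optimum.

A Case 1 step ends at a single path, which is optimal or falls under Case 2. A Case 2 step ends at a cheapest path of the other copy. Hence one Case 1 step and two Case 2 steps suffice to reach a global optimum. If the cheapest path of $H$ is unique, so is the global optimum. □

### 3.2. A planar block

**Lemma 4.** *From a planar graph $\Gamma$ with integer node costs $\omega$, one can construct in polynomial time an elementary block $H$ whose terminals have degree two and lie on the outer face. Either of the following can be arranged.*

*(A) The cheapest residual $s$–$t$ path is unique. Each node of $\Gamma$ has a designated arc of base flow zero, and the nodes whose arcs lie on this path form a cheapest independent set.*

*(B) The slopes are polynomially bounded in the size of $\Gamma$ and $\max|\omega|$, and $v(H)$ is the minimum cost of an independent set plus a known constant.*

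*Proof.* The construction has three steps.

**Step 1: sites and links.** Take a plane straight-line drawing of $\Gamma$ on a grid of polynomial size [17], and shear it so that the nodes have distinct abscissas. Draw an $x$-monotone polygonal curve, the *spine*, from far left to far right. It runs below the drawing, except that it rises to each node in a thin triangular spike whose apex is that node.

If the spikes are thin enough, the edges at a node meet its spike only at the apex and leave on the upper side of the spine. Any other edge crosses this spike twice if it passes below the node, and misses it otherwise.

Call the nodes of $\Gamma$ and the crossing points *sites*, and number them $1,\dots,p$ along the spine. The spine cuts the edges into *links*. Each link joins two distinct sites and lies on the upper or the lower side of the spine. At a node of $\Gamma$, all links are upper. At a crossing, there is one link on each side. There are polynomially many sites and links, and their orders along the spine and around each site are found by sorting.

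A *selection* chooses a side at each site. The site then *occupies* all its links on that side. The selection is *admissible* if no link is occupied from both ends. Its *trace* is the set of nodes of $\Gamma$ at which the upper side is chosen.

The traces of admissible selections are exactly the independent sets. Indeed, an edge with $r$ crossings has $r+1$ links, and each crossing occupies one of them. If both ends of the edge are in the trace, there are $r+2$ occupations, so some link is occupied twice. If one end is outside the trace, every crossing can occupy its link towards that end, and no link is occupied twice.

**Step 2: costs of selections.** Put $\omega_j=0$ at crossings, and $W=\sum_j|\omega_j|$. Give the upper and lower sides of site $j$ the nonnegative costs

$$
\begin{aligned}
U_j&=2^p(W+\omega_j)+2^{j-1}, & L_j&=2^pW &&\text{for (A)},\\
U_j&=W+\omega_j, & L_j&=W &&\text{for (B)}.
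\end{aligned}\tag{3.1}
$$

In version (B), a selection costs $pW$ plus the cost of its trace. In version (A), it costs $2^p$ times that amount, plus an integer in $[0,2^p-1]$ that determines the selection. So in version (A) the cheapest admissible selection is unique, and its trace is a cheapest independent set. In both versions, every selection costs less than

$$
K=1+\sum_j(U_j+L_j).
$$

**Step 3: the network.** Surround each site $j$ by a small disc. The spine enters it at a point $s_j$ and leaves it at a point $t_j$. The two parts of the boundary from $s_j$ to $t_j$ are the *upper route* and the *lower route* of the site. Join $t_j$ to $s_{j+1}$ by an arc along the spine, and put $s=s_1$ and $t=t_p$.

For each link, stretch the discs at its two ends into thin fingers along the link, until the fingertips share a short segment. Since links do not cross, the result is a plane graph. The unbounded ends of the spine show that $s$ and $t$ lie on its outer face.

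Upper routes run clockwise around their discs, and lower routes run anticlockwise. The two routes of a link are both upper or both lower. Hence they pass through their shared segment in opposite directions.

Call the route of the earlier site the *first route* of the link, and the other one the *second route*. Make the shared segment a *link arc* $(g,g')$, directed along the first route, with

$$
x^0_{gg'}=1,\qquad b_g=1,\qquad b_{g'}=-1,\qquad f_{gg'}(x)=2K\min\{x,1\}.
$$

Its forward traversal costs $0$, and its backward traversal costs $-2K$.

Subdivide each remaining piece of a route into two arcs directed along the route. All arcs other than link arcs have base flow 0 and linear cost, with the following slopes.

- The initial arc of each route has slope $U_j$ or $L_j$, according to its site and side.
- For each link, the arc of the second route entering $g'$ and its arc leaving $g$ have slope $K$.
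- All other arcs have slope 0.

Because of the subdivision, no arc receives two slopes. All remaining supplies are 0, and all capacities are 2. This instance is elementary, $x^0$ is feasible, and (i) of Definition 2 holds. The designated arc of a node of $\Gamma$ is the initial arc of its upper route.

It remains to determine the residual paths and cycles. Apart from the link arc, each of $g$ and $g'$ has one entering and one leaving arc, and these can only be traversed forward. So an $s$–$t$ path or a cycle can pass through $\{g,g'\}$ in four ways. The costs below include the entering and leaving arcs.

| Enters at | Leaves at | Effect | Cost |
|---|---|---|---|
| $g$ | $g'$ | stays on the first route | $0$ |
| $g'$ | $g$ | stays on the second route | $K-2K+K=0$ |
| $g$ | $g$ | switches to the second route | $K$ |
| $g'$ | $g'$ | switches to the first route | $K$ |

Thus the cost of such a path or cycle is $K$ times its number of switches, plus the nonnegative slopes of the initial arcs that it uses.

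Without a switch, one follows each route to its end and then moves on to the next site. A cycle must therefore contain a switch, and costs at least $K$. This proves (ii).

An $s$–$t$ path without switches chooses one route at each site. It cannot choose both routes of a link, since it would then repeat $g$ and $g'$. Conversely, the routes of an admissible selection are node-disjoint. So paths without switches correspond one-to-one to admissible selections, with equal costs. Such a path exists because the empty set is independent, which proves (iii).

Paths without switches cost less than $K$, and all other paths cost at least $K$. Statements (A) and (B) now follow from Step 2. □

### 3.3. The complete transformation

**Algorithm 1.** Construct an instance without nonglobal local optima.

**Require:** a polynomial $q$ and a version, (A) or (B).

1. Compute $(\Gamma,\omega)$ by Lemma 2.
2. Compute the block $H$ by Lemma 4, in the chosen version.
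3. Return $D(H)$. Its $k$ designated arcs are the arcs of $H_1$ that belong to the $k$ designated nodes of $\Gamma$.

*Proof of Theorem 1.* The terminals of $H$ have degree two and lie on the outer face, so $D(H)$ is elementary.

In version (A), Lemma 3 gives (a) and (c). The flow of $x^*=x^0+\chi(P^*)$ on a designated arc is 1 if the arc lies on $P^*$, and 0 otherwise. So (b) follows from Lemmas 4 and 2.

In version (B), we have $v(H)=pW+\kappa+\min q$, and Lemma 3 gives the last statement. □

### 3.4. An example to illustrate the doubling

**Example 1.** Let $\Gamma$ be a single edge with node costs $-1$ and $-2$, and use version (B). There are two sites and one upper link, with $U_1=2$, $U_2=1$, $L_1=L_2=3$ and $K=10$.

The block has four residual $s$–$t$ paths. The selections lower–lower, upper–lower and lower–upper cost 6, 5 and 4. The path that switches at $g$ costs 12. The only cycle switches at $g'$ and costs 11.

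First send one extra unit from $s$ to $t$ through a single copy, along the upper–lower path. The link arc now carries 2 units, so a small reduction of its flow saves nothing. At these marginal costs the lower–upper path costs 24, while the other three paths and the cycle keep their costs. The flow is therefore a local optimum, but not a global one.

In $D(H)$, the same path in $H_1$ costs 10. The link arc of the idle copy $H_2$ is still at its breakpoint, so the lower–upper path there is available at cost 9. After the unit has moved to it, $H_1$ is idle and offers its own lower–upper path at cost 8. This is the only local optimum of $D(H)$.

## 4. The complexity of local optimality

### 4.1. Finding a local optimum

**Theorem 2.** *Finding a local optimum of the CPLNFP is $\mathrm{FP}^{\mathrm{NP}}$-complete, even for elementary instances promised to have exactly one local optimum. In particular, a global optimum of any instance can be computed in polynomial time from the local optimum of one such instance.*

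*With polynomially bounded slopes, the problem is NP-hard for elementary instances in which every local optimum is global.*

*Proof.* The two hardness statements follow from Lemma 1 and Theorem 1.

For membership, let $\Delta$ be a common denominator of the supplies and capacities of an arbitrary instance. All vertices of $\Omega$ lie in $\Delta^{-1}\mathbb Z^A$, and the concave function $f$ attains its minimum at a vertex. On this grid, the values of $f$ have a common denominator of polynomial length. Binary search with an NP oracle finds the minimum value, and then the lexicographically first optimal grid point.

So a global optimum, which is also a local one, is computable in $\mathrm{FP}^{\mathrm{NP}}$. Applying the hardness statement to this function proves the second sentence. □

### 4.2. Testing a degenerate vertex

**Theorem 3.** *Deciding whether a given vertex is a local optimum is coNP-complete, even for elementary instances with polynomially bounded slopes.*

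*Proof.* Membership follows from Property 1.

For hardness, take the block $H$ in version (B). By Lemmas 1, 2 and 4, it is NP-hard to decide whether $v(H)<\theta$ for a polynomially bounded integer $\theta\ge0$. Add nodes $\sigma,\tau$ of supplies $1,-1$. Add linear arcs $(\sigma,s)$ and $(t,\tau)$ of slope 0, and a linear arc $(\sigma,\tau)$ of slope $\theta$, all of capacity 2. The new instance is elementary.

Extend $x^0$ by sending one unit along $(\sigma,\tau)$. The arcs strictly between their bounds form a matching, so this flow is a vertex. A residual cycle either lies in $H$ and has positive cost, or consists of an $s$–$t$ path $P$ closed through $\tau$ and $\sigma$, at cost $c(P)-\theta$. By Property 1, the vertex is a local optimum if and only if $v(H)\ge\theta$. □

### 4.3. Networks with a polynomial local optimality condition

**Theorem 4.** *Let $\mathcal G$ be a fixed minor-closed class of graphs, and consider the instances whose underlying undirected graph belongs to $\mathcal G$.*

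*(a) If $\mathcal G$ contains all planar graphs, testing a vertex is coNP-complete and finding a local optimum is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

*(b) Otherwise, every rational feasible point can be tested in polynomial time, and finding a local optimum reduces to a problem in PLS. Hence finding one is not NP-hard unless NP = coNP.*

*Proof.* Part (a) follows from Theorems 2 and 3.

For (b), graphs that exclude a fixed planar minor have treewidth bounded by a constant $w$ [18], and a tree decomposition of width at most $w$ can be found in linear time [19]. By duplicating bags, make the decomposition rooted and binary. Assign each arc to one bag containing both its ends, with at most one arc per bag.

Fix $x\in\Omega$. For a bag $X$, let $A_X$ be the set of arcs assigned to $X$ or its descendants. Call an allowed vector $d\in\{0,\pm1\}^{A_X}$ *valid at $X$* if

- its net outflow is in $\{0,\pm1\}$ at the nodes of $X$ and zero at all other nodes, and
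- its restriction to $A_Y$ is valid at $Y$, for each child $Y$ of $X$.

For each of the at most $3^{w+1}$ outflow patterns on $X$, store the minimum of $f'(x;d)$ over valid vectors with that pattern. Costs and outflows are additive over arcs. So this table is obtained from the children's tables by trying at most $3\cdot9^{w+1}$ combinations.

A vector that is valid at the root with pattern zero is a feasible direction. Conversely, $\chi(C)$ is such a vector for every residual cycle $C$. Indeed, any subset of the traversals of $C$ has net outflows in $\{0,\pm1\}$, and a node outside $X$ has either all or none of its arcs in $A_X$. By Property 1, $x$ is a local optimum if and only if the root entry for pattern zero is nonnegative. If the entry is negative, backtracking gives a descent direction $d\in\{0,\pm1\}^A$.

Finally, scale the instance so that all data are integers, and take the integral feasible flows as solutions. An initial one is found by a maximum flow computation. For integral $x$ and the direction $d$ above, $x+d$ is feasible and $f(x+d)=f(x)+f'(x;d)<f(x)$. Taking $x+d$ as the neighbour of $x$ defines a PLS problem whose local optima are local optima of (1.1). No problem in PLS is NP-hard unless NP = coNP [10]. □

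## 5. Quadratic programs with a unique local minimizer

Lemma 3 keeps a current solution beside an idle trial copy that can grow in any direction. The same plan works for quadratic programs, where the comparison between the two solutions takes place at second order.

**Theorem 5.** *Finding the local minimizer of a quadratic function over a polytope, given by rational inequalities and with all data in binary, is $\mathrm{FP}^{\mathrm{NP}}$-complete under the promise that there is exactly one local minimizer.*

*Proof.* A quadratic program over a nonempty polytope has a rational global minimizer of polynomial length [20]. It can be found with an NP oracle, by binary search on the value followed by prefix search. This proves membership.

For hardness, start from $q$ as in Lemma 1. Replacing it by $2^kq+\sum_i2^{i-1}z_i$ selects one of its minimizers as the unique minimizer. Put $\nu=k+1$ and

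$$
V=\{x\in\{\pm1\}^\nu:x_\nu=1\}.
$$

Substitute $z_i=(1+x_i)/2$, drop the constant term, multiply the linear terms by $x_\nu$, and scale by $4(4\nu+2)$. This gives a form $Q(x)=\sum_{i<j}Q_{ij}x_ix_j$ whose coefficients are multiples of $4\nu+2$. It has a unique minimizer $x^*$ on $V$, and it suffices to find $x^*$.

Let $L=\sum_{i<j}|Q_{ij}|$ and $M=4L+17$. Consider the polytope of points $(t,p,r,y)\in\mathbb R^{1+3\nu}$ with

$$
0\le t\le1,\qquad p_\nu=y_\nu=t,\quad r_\nu=1-t,\qquad |p_i|,|y_i|\le t,\quad |r_i|\le1-t\quad(i<\nu).
$$

On it, minimize

$$
F=Q(p+r)-Q(p)+Q(y)+M\big[\nu(1-t)-r\cdot(p+r)\big]+(4\nu+1)t^2-\|p+y\|_2^2 .\tag{5.1}
$$

Let $(t,p,r,y)$ be a local minimizer. We show that it equals $(0,0,x^*,0)$.

**Step 1: all coordinates are at their bounds.** The form $Q$ has no square terms. So for $i<\nu$, the function $F$ is strictly concave in each single coordinate $p_i$, $r_i$ and $y_i$. Each of these is therefore at an end of its range. Hence

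$$
p=t\xi,\qquad r=(1-t)x,\qquad y=t\eta\qquad\text{with }\xi,x,\eta\in V.
$$

If $t\in\{0,1\}$, one of $\xi$ and $x$ is arbitrary, and we choose it so that $\xi=x$.

**Step 2: $\xi=x$.** Suppose that $0<t<1$ and $\xi_i=-x_i$ for some $i$. Then $p_i$ can move in the direction $x_i$, and $r_i$ can move in the direction $\xi_i$. The rates of change of $F$ are

$$
\begin{aligned}
x_i\frac{\partial F}{\partial p_i}&=x_i\big[\partial_iQ(r)-Mr_i-2(p_i+y_i)\big]\le(L-M)(1-t)+4,\\
\xi_i\frac{\partial F}{\partial r_i}&=\xi_i\big[\partial_iQ(p+r)-M(p_i+2r_i)\big]\le L-M(3t-2).
\end{aligned}
$$

The first is negative for $t\le3/4$, and the second is negative for $t\ge3/4$. This contradicts local minimality.

**Step 3: $t\in\{0,1\}$.** For any $x,\eta\in V$, the segment

$$
\lambda\mapsto(\lambda,\ \lambda x,\ (1-\lambda)x,\ \lambda\eta),\qquad0\le\lambda\le1,
$$

is feasible, and the bracket in (5.1) vanishes on it. Let $\rho$ be the number of coordinates in which $x$ and $\eta$ differ. Since $\|x+\eta\|_2^2=4(\nu-\rho)$, on this segment we have

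$$
F=Q(x)+\lambda^2\delta(x,\eta),\qquad \delta(x,\eta)=Q(\eta)-Q(x)+1+4\rho .\tag{5.2}
$$

The difference $Q(\eta)-Q(x)$ is a multiple of $4\nu+2$, and $1\le1+4\rho\le4\nu+1$. Thus $\delta(x,\eta)\ne0$, and $\delta(x,\eta)<0$ exactly when $Q(\eta)<Q(x)$. By Steps 1 and 2, the local minimizer lies on such a segment, along which $F$ is strictly monotone. So it is an endpoint.

**Step 4: $t=0$ and $x=x^*$.** On the face $t=1$, we have $r=0$ and $F=Q(y)+4\nu+1-\|p+y\|_2^2$. If $p_i=-y_i$, moving $p_i$ inward strictly decreases $F$. So a local minimizer on this face has $\eta=x$. But $\delta(x,x)=1$, so by (5.2) decreasing $\lambda$ decreases $F$. Hence $t=0$.

The local minimizer is now $(0,0,x,0)$, and the segment of Step 3 starts at this point for *every* $\eta\in V$. Therefore $\delta(x,\eta)>0$ for all $\eta$, which means that $x=x^*$.

A local minimizer exists by compactness. So $(0,0,x^*,0)$ is the only one, and it reveals a minimizer of $q$. □

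## 6. Conclusion

In the worst case, asking for a local optimum of the CPLNFP is as demanding as asking for a global one. This remains true on planar networks where the local optimum is unique and lies at most three descent segments away from every feasible point. The difficulty is to find a descent direction at a degenerate vertex. Unless P = NP, the polynomial condition of [4] therefore cannot be extended to all vertices. Within minor-closed classes, such an extension then exists exactly when a planar graph is excluded. For quadratic programs over polytopes, uniqueness of the local minimizer likewise gives no reduction in complexity.

The network hardness results depend on degeneracy, and the uniqueness guarantee uses slopes of exponential magnitude and polynomial length. They make no claim about instances whose vertices are all nondegenerate, or about typical instances.
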